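\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\oG}{\overline{G}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf \Large Gated Infinite Server Queues with Finite Mean Service Times\\ in Arbitrary Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the gated $M/GI/\infty$ queue and the synchronized gated $GI/GI/\infty$ queue at an
arbitrary arrival rate, assuming of the service times only that their mean is finite. The
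stationary distribution of the service stage length is given by a series whose coefficients
are the unique solution of an infinite linear system. In a fixed basis of rational functions,
the $N\times N$ sections of this system are nonsingular for all large $N$ and have total
variation error $O(N^3e^{-\pi\sqrt N})$, with a constant that can be bounded in advance. A
modified section satisfies a bound of this form for every $N$. Over the class of service times
with finite mean, no linear expansion in prescribed functions of the service time distribution
function can improve the constant $\pi$, even for Poisson input in light traffic. For the
synchronized gated $GI/M/\infty$ queue another choice of basis gives faster than geometric
convergence at every load.
\end{abstract}

\section{Introduction: Gated parallel service beyond light traffic}

In a gated infinite server queue customers are served in batches. The members of a batch start
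service together, each on its own server, and the service stage lasts until the slowest of them
has finished. Those who arrive in the meantime wait behind a gate and form the next batch. We
write $K_n$ for the size of the $n$th batch, $Y_n$ for the length of the $n$th stage, and $G$
for the distribution function of a service time $\sigma$. The problem is to determine the
stationary distribution function $F$ of $\{Y_n\}$, and with it the law of the stationary batch
size $K$.

The model with Poisson arrivals of rate $\lambda$ is due to Browne et al.\ \cite{Browne1}. Its
stability condition is $\bE\sigma<\infty$, whatever the value of $\lambda$ \cite{Aldous,PZ04}.
For uniform service times, Browne et al.\ \cite{Browne2} found the law of $K$ from an infinite
linear system whose unknowns are rescaled tail probabilities. Heavy traffic limits for various
classes of service times were obtained by Tan and Knessl \cite{TK} and by Lebedev
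\cite{Lebedev1,Lebedev2}. The model is closely related to the maximal branching processes of
Lamperti \cite{Lamperti}; see \cite{Lebedev3,HM}. Since $\{K_n\}$ is stochastically monotone,
the general truncation results of \cite{GS,Tweedie} are also relevant. However, a distribution
carried by $N$ states has error at least $\bP(K>N)$ when these are the states $1,\ldots,N$, and
this decays only polynomially if $G$ has a power tail.

The work closest to ours is that of Pinotsi and Zazanis \cite{PZ}. They assume that $G$ has a
density, that $\bE e^{R\sigma}<\infty$, and that $\lambda<R$. They expand the density of $F$ in
powers of $1-G$, with coefficients given by an infinite linear system for the moments of $F$.
Their Theorems 5 and 6 concern the uniqueness of its solution and the convergence of its finite
sections, with an error constant that depends on the unknown solution. A restriction of this
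kind is inherent in the use of moments: the unknowns are summable only if
$\bE e^{\lambda\sigma}<\infty$. Also, those two theorems are stated for a system from which
alternating signs have been dropped, and they need a correction, which we supply in
Section~\ref{sec:moments}.

We assume only that $\bE\sigma<\infty$, and we treat Poisson input together with the
synchronized system with renewal input. We first show that the tail probabilities of $K$ are
the unique solution tending to zero of a nonnegative linear system. All sections of this system
are nonsingular, and their solutions increase to the true one. The error constants involve only
$\kappa:=\bE K$, for which we give explicit bounds. We then write the system in a basis of
rational functions that depends neither on $G$ nor on the arrival process. Our main result,
Theorem~\ref{th:main}, states that for $N$ beyond an explicit threshold, which depends on the
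model, the $N\times N$ section in this basis gives $F$ with total variation error at most
\[
C\kappa^2N^3e^{-\pi\sqrt N},
\]
where $C$ is an absolute constant. Capping the batch size removes the threshold at the price of
a larger constant. For Poisson input and a fixed $G$ with a finite moment of some order $p>1$,
it follows that $O(\log^2(\lambda/\eta))$ equations suffice for accuracy $\eta$.
Theorem~\ref{th:lower} shows that $\pi$ is the best constant, over all $G$ with finite mean, for
linear expansions in prescribed functions of $G(y)$. The series of \cite{PZ} is an expansion of
this type.

Several of the tools have a history. The choice of tail probabilities as unknowns comes from
\cite{Browne2} and is an instance of Siegmund duality \cite{Siegmund}. The use of a
nonnegative matrix whose columns are dominated by the inhomogeneous term is taken from the proof
of \cite[Theorem 5]{PZ}. Root-exponential rates in rational approximation go back to Newman
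\cite{Newman}, with sharp exponents due to Vyacheslavov \cite{Vyach} and Ganelius
\cite{Ganelius}; see \cite{TNW} for the underlying distribution of nodes. What makes them
available here is a bound on the inverse of the infinite system that holds at every load
(Proposition~\ref{prop:W}).

Section~\ref{sec:GM} is devoted to the synchronized gated $GI/M/\infty$ system. For it,
\cite[Theorem 13]{PZ} gives a geometric rate under a light traffic condition. We remove the
condition and obtain a rate that is faster than geometric. Two lemmas on rational functions are
proved in the Appendix.

\section{The gated system and the service stage length distribution}\label{sec:main}

Service times are positive, i.i.d., and independent of the arrivals. Their distribution $G$ may
have atoms, and $\oG:=1-G$. Let $0<S_1<S_2<\cdots$ be the arrival epochs measured from the start
of a stage. We consider two systems.
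\begin{itemize}
\item In the {\em gated $M/GI/\infty$ system} the input is Poisson with rate $\lambda$. If nobody
arrives during a stage, the next arrival forms a batch of size one. Here we put
$\Theta_j:=S_{j+1}$.
\item In the {\em synchronized gated $GI/GI/\infty$ system} the input is a renewal process with
positive interarrival times. The gate opens at the first arrival epoch at or after the end of a
stage, and the customer arriving then joins the batch. Here we put $\Theta_j:=S_j$.
\end{itemize}
In both cases $Y_n$ is the maximum of $K_n$ new service times and, almost surely,
\begin{equation}\label{dynamics}
K_{n+1}=1+\#\{j\ge1:\Theta_j<Y_n\},
\end{equation}
where an independent copy of $(\Theta_j)$ is used at each stage. Thus $\{K_n\}$ is a Markov
chain on $\{1,2,\ldots\}$.

\begin{assumption}\label{ass}
The mean service time is finite: $\bE\sigma<\infty$.
\end{assumption}

Define, for $j,k\ge1$,
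\begin{equation}\label{coeff}
\xi_j:=G(\Theta_j),\qquad c_j:=\bE[1-\xi_j],\qquad A_{jk}:=\bE\big[(1-\xi_j)\xi_j^k\big],
\qquad \chi:=\sum_{j\ge1}c_j .
\end{equation}
The number $\chi$ is at most the expected number of arrivals during one service time. It is
finite under Assumption~\ref{ass}, since a renewal function grows at most linearly, and for
Poisson input $\chi\le\rho:=\lambda\bE\sigma$. Note that $A_{jk}$ is nonincreasing in $k$ and
\begin{equation}\label{Aprops}
0\le A_{jk}\le c_j,\qquad \sum_{k\ge1}A_{jk}=\bE\big[\xi_j\ind(\xi_j<1)\big]<1 .
\end{equation}
The proofs of Theorems~\ref{th:system}, \ref{th:plain} and \ref{th:rational} and of
Proposition~\ref{prop:W} use only (\ref{dynamics}) and $\chi<\infty$. They apply to any
nondecreasing random sequence $\Theta_j\in(0,\infty]$, with $G(\infty)=1$.

Sequences are real and indexed from $1$. We identify $v\in\ell_2$ with the function
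$v(z)=\sum_{j\ge1}v_jz^{j-1}$ in the Hardy space $H^2$ of the unit disk, and set
\begin{equation}\label{Fv}
\varphi_v(z):=z-z(1-z)v(z),\qquad \varphi_v(1):=1,\qquad F_v(y):=\varphi_v(G(y)).
\end{equation}
The total variation of a function is denoted by $\TV$, and $C$ stands for positive absolute
constants.

\subsection{The infinite system for the tail probabilities}

Let $n_0$ be the least integer $n\ge1$ with $\sum_{j\ge n}c_j\le\frac12$, and put
$\bar\kappa:=\min\{2n_0,\,e^{12\chi}\}$.

\begin{theorem}\label{th:system}
Under Assumption~\ref{ass} the chain $\{K_n\}$ has a unique stationary distribution. Its tail
$\tau_j:=\bP(K>j)$, $j\ge1$, is the only solution tending to zero of the system
\begin{equation}\label{system}
x_j=c_j+\sum_{k\ge1}A_{jk}x_k,\qquad j=1,2,\ldots,
\end{equation}
and $\tau=\sum_{n\ge0}A^nc$. Moreover
\begin{equation}\label{kappa}
\kappa:=\bE K\le\bar\kappa,\qquad c_j\le\tau_j\le\kappa c_j .
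\end{equation}
The generating function of $K$ is $\varphi_\tau$, and the stationary stage length has
distribution function
\begin{equation}\label{Fseries}
F(y)=F_\tau(y)=G(y)-\oG(y)\sum_{j\ge1}\tau_jG(y)^j .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\bP(K_n>k)=x_k$ for $k\ge1$, and put $x_0=1$. Then
\[
\bP(Y_n>y)=1-\bE\, G(y)^{K_n}=\sum_{k\ge0}\oG(y)G(y)^kx_k .
\]
By (\ref{dynamics}), $\bP(K_{n+1}>j)=\bP(Y_n>\Theta_j)=(c+Ax)_j$. So a distribution is
stationary exactly when its tail solves (\ref{system}), and (\ref{Fseries}) then holds. By
(\ref{Aprops}) we also have $c_j\le\bP(K_{n+1}>j)\le c_j\bE K_n$, which gives the second part of
(\ref{kappa}).

Start the chain at $K_1=1$. The tail of $K_{n+1}$ is $\sum_{i<n}A^ic$, which increases to
$\tau:=\sum_{i\ge0}A^ic$. Since $\bE K_{n+1}\le n_0+\frac12\bE K_n$, all the means are at most
$2n_0$. Hence $\tau$ is the tail of a distribution with mean at most $2n_0$, and it solves
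(\ref{system}). If $u$ tends to zero and $u=Au$, then $|u_j|$ attains its maximum. The row sums
of $A$ are less than $1$, so this maximum is $0$. This proves both uniqueness statements.

It remains to show that $\kappa\le e^{12\chi}$. Let $p_k:=\bP(K=k)$ and
$M_j:=\sum_{k\le j}kp_k$. Jensen's inequality gives
$\bP(K\le j)=\bE\varphi_\tau(\xi_j)\ge\varphi_\tau(1-c_j)$, and therefore
\[
\sum_{k>j}p_k(1-c_j)^k\le\sum_{k\le j}p_k\big(1-(1-c_j)^k\big)\le c_jM_j .
\]
Put $j_0:=\max\{1,\lceil2\chi\rceil\}$. As $c_j$ is nonincreasing, for $j\ge j_0$ we have
$c_j\le\chi/j\le\frac12$, so that $(1-c_j)^{-2j}\le e^{3jc_j}$. Thus
\[
M_{2j}\le M_j+2j\sum_{j<k\le2j}p_k\le M_j\big(1+2jc_je^{3jc_j}\big)\le M_je^{5jc_j}.
\]
Apply this with $j=j_0,2j_0,4j_0,\ldots$ and use $jc_j\le2\sum_{j/2<l\le j}c_l$. The result is
$\kappa\le j_0e^{10\chi}\le(1+2\chi)e^{10\chi}\le e^{12\chi}$.
\end{proof}

The error analysis rests on the following estimates for the matrix $W:=\sum_{n\ge1}A^n$. We
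shall often use the inequality $j\tau_j\le\sum_{i\le j}\tau_i\le\kappa-1$.

\begin{proposition}\label{prop:W}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] $W_{jk}\le\min\{\tau_j,\,2\kappa/k\}$ for all $j,k\ge1$.
\item[(ii)] The operator $I-A$ is bounded and invertible on $\ell_1$ and on $\ell_2$, with
inverse $I+W$. We have $\|I+W\|_1\le\kappa$ and $\|I+W\|_2\le6\kappa$.
\item[(iii)] Let $h\ge0$ be nonincreasing on $(0,1]$. If $v\in\ell_2$ and $|v(z)|\le h(1-z)$ on
$[0,1)$, then $\|Wv\|_\infty\le6\kappa\int_0^1h(s)\,ds$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Write $W_{jk}=\sum_{n\ge0}\sum_i(A^n)_{ji}A_{ik}$. This is nonincreasing in $k$, and by
(\ref{Aprops}) it is at most $\sum_{n\ge0}(A^nc)_j=\tau_j$. Now regard $A$ as the transition
matrix of a killed Markov chain, and let $E$ be the set of integers in $(k/2,k]$. Starting from
$i\in E$, the expected number of later visits to $E$ is
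\[
\sum_{l\in E}W_{il}\le|E|\,\tau_i\le i\tau_i\le\kappa-1 .
\]
The strong Markov property at the first visit to $E$ gives $\sum_{l\in E}W_{jl}\le\kappa$ for
every $j$. This sum has at least $k/2$ terms, each at least $W_{jk}$.

(ii) The column sums of $W$ are at most $\sum_j\tau_j=\kappa-1$. On $\ell_2$, let $H$ be the
Ces\`aro matrix $H_{jk}=\ind(k\le j)/j$, whose norm is $2$ by Hardy's inequality. By (i),
$W\le(\kappa-1)H+2\kappa H^{\top}$ entrywise, so $\|W\|_2\le6\kappa-2$. Since $0\le A\le W$, the
operator $A$ is bounded on both spaces. Finally $AW=WA=W-A$.

(iii) Define measures on $[0,1)$ by $\alpha_j(dz):=z(1-z)\bP(\xi_j\in dz)$ and
$w_j:=\alpha_j+\sum_iW_{ji}\alpha_i$. From $W=A+WA$ we get $W_{jk}=\int z^{k-1}w_j(dz)$. Since
$\sum_kW_{jk}|v_k|<\infty$, it follows that $(Wv)_j=\int v\,dw_j$. For $0<s\le1$ take
$k=\lfloor1/s\rfloor$. The function $t(1-t)^{k-1}$ increases on $[0,1/k]$, so
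$ks(1-s)^{k-1}\ge(k/(k+1))^k\ge1/e$. Hence, by (i),
\[
w_j\big([1-s,1)\big)\le\frac{W_{jk}}{(1-s)^{k-1}}\le2e\kappa s\le6\kappa s .
\]
Integrating this bound over the level sets of $h$ proves the claim.
\end{proof}

\subsection{The Finite Section Method}

Let $\Pi_N$ be the projection onto the first $N$ coordinates. We call $x=\Pi_N(c+Ax)$ the
$N$th {\em coordinate section} of (\ref{system}).

\begin{theorem}\label{th:plain}
Under Assumption~\ref{ass}, for every $N\ge0$ the coordinate section has a unique solution
$\tau^{[N]}$. These solutions are nonnegative and increase to $\tau$, and
\begin{equation}\label{plain}
\|\tau-\tau^{[N]}\|_\infty\le\tau_{N+1},\qquad
\sum_{j>N}c_j\le\|\tau-\tau^{[N]}\|_1\le\kappa\sum_{j>N}\tau_j\le\kappa^2\sum_{j>N}c_j .
\end{equation}
\end{theorem}

\begin{proof}
The series $\sum_{n\ge0}(\Pi_NA)^n$ is dominated entrywise by $I+W$. It is therefore the inverse
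of $I-\Pi_NA$ on $\ell_1$, and has norm at most $\kappa$. So
$\tau^{[N]}=\sum_n(\Pi_NA)^n\Pi_Nc$, which increases with $N$. The difference
$u:=\tau-\tau^{[N]}$ satisfies $u=(I-\Pi_N)\tau+\Pi_NAu$. Hence $u\ge0$, and the $\ell_1$ bounds
follow from (\ref{kappa}). For $j\le N$ we have $u_j=(Au)_j$, so by (\ref{Aprops}) a positive
maximum of $u$ can occur only at an index $j>N$. There $u_j=\tau_j\le\tau_{N+1}$.
\end{proof}

\begin{remark}\label{rem:plain}
The derivative of $z^j(1-z)$ lies in $[-1,1]$ for $z\in[0,1]$. So if $G$ has a density $g$, the
densities of $F$ and $F_{\tau^{[N]}}$ differ by at most $\|\tau-\tau^{[N]}\|_1\,g(y)$. For Poisson
input with $\bE e^{R\sigma}<\infty$, Markov's inequality gives
$c_j\le\bE e^{R\sigma}\,(\lambda/(\lambda+R))^{j+1}$. The error is then
$O\big((\lambda/(\lambda+R))^N\big)$ for every $\lambda$, and the condition $\lambda<R$ of
\cite{PZ} is not needed.
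\end{remark}

\subsection{The infinite system in a basis of rational functions}

By (\ref{plain}), coordinate sections converge slowly when the service times have a heavy tail.
We therefore change the basis. Choose {\em nodes} $a_n\in[0,1)$ with $\sum_n(1-a_n)=\infty$, and
put $B_0:=1$ and
\[
B_N(z):=\prod_{n=1}^N\frac{z-a_n}{1-a_nz},\qquad
e_n(z):=\frac{\sqrt{1-a_n^2}}{1-a_nz}\,B_{n-1}(z).
\]
The $e_n$ are the Takenaka--Malmquist functions, and we use the following classical facts
\cite{Walsh}. They form an orthonormal basis of $H^2$, and $B_N\to0$ in the open disk. The span
$V_N$ of $e_1,\ldots,e_N$ consists of the functions $p(z)/\prod_{n\le N}(1-a_nz)$ with $p$ a
polynomial of degree less than $N$. Its orthogonal complement is $B_NH^2$.

In this basis (\ref{system}) reads
\begin{equation}\label{ratsystem}
x_m=\langle c,e_m\rangle+\sum_{n\ge1}\langle Ae_n,e_m\rangle\,x_n,\qquad m=1,2,\ldots .
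\end{equation}
By Proposition~\ref{prop:W}(ii) its unique solution in $\ell_2$ is $x_n=\langle\tau,e_n\rangle$,
and (\ref{Fseries}) becomes
\begin{equation}\label{ratseries}
F(y)=G(y)-\sum_{n\ge1}x_n\,G(y)\oG(y)\,e_n(G(y)).
\end{equation}
For Poisson input each coefficient of (\ref{ratsystem}) is a single integral. Writing
$(e_m)_j$ for the entries of the sequence $e_m$, and
$E_m(t):=e^{-t}\sum_{j\ge1}(e_m)_j\,t^j/j!$, we have
\begin{align*}
\langle c,e_m\rangle&=\lambda\int_0^\infty\oG(y)E_m(\lambda y)\,dy,\\
\langle Ae_n,e_m\rangle&=\lambda\int_0^\infty\oG(y)G(y)\,e_n(G(y))\,E_m(\lambda y)\,dy .
\end{align*}

Let $P_N$ be the orthogonal projection onto $V_N$, and $Q_N:=I-P_N$. Keeping the first $N$
equations and unknowns of (\ref{ratsystem}) gives the $N$th {\em rational section}
\begin{equation}\label{section}
v=P_N(c+Av),\qquad v\in V_N .
\end{equation}
Its behavior is governed by the two numbers
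\[
\epsilon_N:=\max_{0\le z\le1}(1-z)|B_N(z)|,\qquad
\delta_N:=\sum_{j\ge1}\bE\big[(1-\xi_j)|B_N(\xi_j)|\big]\le\sum_{j\ge1}\min\{c_j,\epsilon_N\}.
\]
We have $0<\epsilon_N\le1$, and $\delta_N$ decreases to $0$ by dominated convergence. Hence
\begin{equation}\label{threshold}
144\,\kappa^2\delta_N\le1
\end{equation}
holds for all large $N$. Replacing $\kappa$ by $\bar\kappa$ gives a sufficient condition that
involves only the data. Finally, let $\Lambda(s):=1+\frac12\log(1/s)$. On $(0,1]$ the function
$\Lambda$ decreases and $\sqrt s\,\Lambda(s)$ increases.

\begin{theorem}\label{th:rational}
Let Assumption~\ref{ass} hold and let $N$ satisfy (\ref{threshold}). Then (\ref{section}) has a
unique solution $\tau^N$, and
\begin{align}
\|\tau-\tau^N\|_2&\le\sqrt2\,\|Q_N\tau\|_2,\label{quasi}\\
\max_{0\le z\le1}|\varphi_\tau(z)-\varphi_{\tau^N}(z)|&\le26\,\kappa^2\epsilon_N\Lambda(\epsilon_N)^2.
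\label{sup}
\end{align}
\end{theorem}

\begin{proof}
We drop the index $N$ from $P,Q,B,\epsilon,\delta$, and write $s=1-z$ for $z\in[0,1)$. Thus
$|B(z)|\le\min\{1,\epsilon/s\}$.

{\em Step 1: pointwise bounds.} Let $k_z(\zeta)=1/(1-z\zeta)$ be the reproducing kernel of
$H^2$. Multiplication by $B$ is an isometry onto the range of $Q$, so
$Qv(z)=B(z)\langle v,Bk_z\rangle$. Hence
\begin{equation}\label{Qv}
|Qv(z)|\le|B(z)|\,\|v\|_2/\sqrt s,\qquad v\in\ell_2 .
\end{equation}
On the unit circle $|\tau|\le\kappa$ and $|B|=1$. By Parseval's identity for
$(1-z\zeta)^{-1/2}$, the mean of $|k_z|$ over the circle is
\[
\sum_{n\ge0}\binom{2n}{n}^2\frac{z^{2n}}{16^n}\le1+\sum_{n\ge1}\frac{z^{2n}}{\pi n}\le\Lambda(s).
\]
Therefore, whether or not (\ref{threshold}) holds,
\begin{equation}\label{Qtau}
|Q\tau(z)|\le\kappa\,|B(z)|\,\Lambda(s).
\end{equation}

{\em Step 2: solvability.} For $v\in\ell_2$ we have $(Av)_j=\bE[\xi_j(1-\xi_j)v(\xi_j)]$, the
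integrand being $0$ when $\xi_j=1$. By Jensen's inequality, if $s\,v(z)^2\le M^2|B(z)|$ on
$[0,1)$, then $\|Av\|_2\le M\sqrt\delta$. Apply this to (\ref{Qv}) and (\ref{Qtau}), using
$\min\{s,\epsilon\}\Lambda(s)^2\le\epsilon\Lambda(\epsilon)^2$. We obtain
\begin{equation}\label{AQ}
\|AQ\|_2\le\sqrt\delta,\qquad \|AQ\tau\|_2\le\kappa\sqrt\epsilon\,\Lambda(\epsilon)\sqrt\delta .
\end{equation}
Now $I-AP=(I-A)\big(I+(I+W)AQ\big)$, and $\|(I+W)AQ\|_2\le6\kappa\sqrt\delta\le\frac12$. So
$I-AP$ has an inverse of norm at most $12\kappa$. Let $\tilde\tau$ be the solution of
$\tilde\tau=c+AP\tilde\tau$; this is the iterated Galerkin solution of Sloan \cite{Sloan}. Then
$P\tilde\tau$ solves (\ref{section}). Conversely, if $v$ solves (\ref{section}), then $c+Av$
solves the equation for $\tilde\tau$, so that $v=P\tilde\tau$. Thus $\tau^N=P\tilde\tau$ is the
unique solution.

The difference $d:=\tau-\tilde\tau$ satisfies $(I-AP)d=AQ\tau$. By (\ref{threshold}) and
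(\ref{AQ}),
\begin{equation}\label{d2}
\|d\|_2\le12\kappa\|AQ\tau\|_2\le\min\big\{\|Q\tau\|_2,\ \kappa\sqrt\epsilon\,\Lambda(\epsilon)\big\}.
\end{equation}
Since $\tau-\tau^N=Q\tau+Pd$ is an orthogonal sum, (\ref{quasi}) follows.

{\em Step 3: from $\sqrt\epsilon$ to $\epsilon$.} We have $Q\tilde\tau=Q\tau-Qd$. By (\ref{Qv}),
(\ref{Qtau}) and (\ref{d2}),
\[
|Q\tilde\tau(z)|\le\kappa\min\{1,\epsilon/s\}\Big(\Lambda(s)+\Lambda(\epsilon)\sqrt{\epsilon/s}\Big)
\le h(s):=2\kappa\Lambda(\epsilon)\min\big\{\sqrt{\epsilon/s},\,\epsilon/s\big\}.
\]
The second inequality uses $\Lambda(s)\le\Lambda(\epsilon)\sqrt{\epsilon/s}$ for $s\le\epsilon$
and $\Lambda(s)\le\Lambda(\epsilon)$ for $s\ge\epsilon$. The function $h$ is decreasing and its
integral over $(0,1]$ is $4\kappa\epsilon\Lambda(\epsilon)^2$. The equation for $d$ can be
rewritten as $(I-A)d=AQ\tilde\tau$, that is, $d=WQ\tilde\tau$. Proposition~\ref{prop:W}(iii) now
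gives $\|d\|_\infty\le24\kappa^2\epsilon\Lambda(\epsilon)^2$. Finally
$\tau-\tau^N=d+Q\tilde\tau$, so
\[
|\varphi_\tau(z)-\varphi_{\tau^N}(z)|\le s|d(z)|+sh(s)\le\|d\|_\infty+2\kappa\epsilon\Lambda(\epsilon),
\]
which proves (\ref{sup}).
\end{proof}

\subsection{One basis for all service time distributions}

The number $\epsilon_N$ depends on the nodes alone. We now give one sequence of nodes that makes
it small for all $N$ at once. For an integer $m=\sum_{l\ge0}m_l2^l$ written in binary, let
$\omega_m:=\sum_{l\ge0}m_l2^{-l-1}\in[0,1)$; this is the van der Corput sequence. Write $n\ge1$
as $n=m^2+i+1$ with $m\ge0$ and $0\le i\le2m$, and set
\begin{equation}\label{nodes}
t_n:=\frac\pi2\max\{0,\ i-2+\omega_m\},\qquad a_n:=\tanh(t_n/2).
\end{equation}
Infinitely many $a_n$ vanish, so $\sum_n(1-a_n)=\infty$.

\begin{lemma}\label{le:nodes}
For the nodes (\ref{nodes}), $\epsilon_N\le CNe^{-\pi\sqrt N}$ for all $N\ge1$.
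\end{lemma}

The proof is in Section~\ref{sec:nodes}. For nodes that may change with $N$, estimates of this
kind are classical \cite{Ganelius}. The use of equidistributed sequences to obtain nested sets
of poles appears in \cite{DKZ}.

\begin{theorem}\label{th:main}
Consider the gated $M/GI/\infty$ system or the synchronized gated $GI/GI/\infty$ system under
Assumption~\ref{ass}, and use the nodes (\ref{nodes}).
\begin{itemize}
\item[(i)] For every $N\ge1$ satisfying (\ref{threshold}), and so for all large $N$, the
$N\times N$ section of (\ref{ratsystem}) has a unique solution, and
\[
\TV(F-F_{\tau^N})\le C\kappa^2N^3e^{-\pi\sqrt N}.
\]
\item[(ii)] For every $N\ge1$, put $J:=\lfloor1/(144\bar\kappa^2\epsilon_N)\rfloor$. The
$N\times N$ system $v=P_N\Pi_J(c+Av)$, $v\in V_N$, has a unique solution $v^N$, and
\[
\TV(F-F_{v^N})\le C\bar\kappa^3N^3e^{-\pi\sqrt N}.
\]
\end{itemize}
The constant $C$ is absolute.
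\end{theorem}

\begin{proof}
Write $|v|_*$ and $\TV_*(v)$ for the supremum norm and the total variation of $z(1-z)v(z)$ on
$[0,1]$. Since $G$ is monotone, $\TV(F-F_v)\le\TV_*(\tau-v)$. The functions $s\Lambda(s)$ and
$s\Lambda(s)^2$ increase on $(0,1]$, so Lemma~\ref{le:nodes} gives
\begin{equation}\label{epsLambda}
\epsilon_n\Lambda(\epsilon_n)\le Cn^{3/2}e^{-\pi\sqrt n},\qquad
\epsilon_n\Lambda(\epsilon_n)^2\le Cn^2e^{-\pi\sqrt n}.
\end{equation}

We first pass from the supremum norm to total variation. If $0\ne v\in V_n$, then $z(1-z)v(z)$
is a nonconstant rational function of degree at most $n+1$. It takes each value at most $n+1$
times, so $\TV_*(v)\le2(n+1)|v|_*$. By (\ref{Qtau}),
$|Q_n\tau|_*\le\kappa\epsilon_n\Lambda(\epsilon_n)$ for every $n$. Hence, for $v\in V_N$, the
series
\[
\tau-v=(P_N\tau-v)+\sum_{i\ge0}\big(P_{2^{i+1}N}-P_{2^iN}\big)\tau
\]
converges in $|\cdot|_*$. Total variation is lower semicontinuous under uniform convergence, so
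we may estimate term by term:
\begin{align}
\TV_*(\tau-v)&\le2(N+1)|\tau-v|_*+C\kappa\sum_{i\ge0}(2^iN)^{5/2}e^{-\pi\sqrt{2^iN}}\nonumber\\
&\le2(N+1)|\tau-v|_*+C\kappa N^{5/2}e^{-\pi\sqrt N}.\label{TVsup}
\end{align}
Part (i) follows from (\ref{sup}), (\ref{epsLambda}) and (\ref{TVsup}).

For (ii), replace $\Theta_j$ by $\infty$ for $j>J$, which caps the batch size at $J+1$. The
capped chain has coefficients $\Pi_Jc$ and $\Pi_JA$. Its stationary tail is therefore
$\tau^{[J]}$, and its stationary mean is at most $\kappa$. Its value of $\delta_N$ is at most
$J\epsilon_N$, so it satisfies (\ref{threshold}). Theorem~\ref{th:rational}, applied to the
capped chain, shows that $v^N$ exists, is unique, and satisfies
$|\tau^{[J]}-v^N|_*\le26\kappa^2\epsilon_N\Lambda(\epsilon_N)^2$. By (\ref{plain}),
\[
|\tau-\tau^{[J]}|_*\le\|\tau-\tau^{[J]}\|_\infty\le\tau_{J+1}\le\frac{\kappa}{J+1}
\le144\bar\kappa^3\epsilon_N .
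\]
Now apply (\ref{epsLambda}) and (\ref{TVsup}) once more.
\end{proof}

\begin{remark}
For Poisson input $\bar\kappa\le e^{12\rho}$, so the bound in (ii) is uniform over all service
time distributions with a given traffic intensity. A higher moment gives a much better
dependence on the load. Let $Z$ be the number of arrivals during one service time. For $p>1$,
\[
\sum_{j\ge n}c_j=\bE(Z-n)^+\le n^{1-p}\,\bE Z^p .
\]
Thus for fixed $G$ with $\bE\sigma^p<\infty$ we have $\bar\kappa=O(\lambda^{p/(p-1)})$ as
$\lambda\to\infty$. By (ii), $N=O(\log^2(\lambda/\eta))$ equations give error at most $\eta$,
uniformly in $\lambda\ge2$ and $0<\eta\le1$. This counts equations, and not the work of
evaluating their coefficients. We have not tried to make $C$ small.
\end{remark}

\begin{remark}
The approximations $F_v$ need not be monotone; they define signed measures of total mass one.
Passing such a measure through (\ref{dynamics}) approximates the law of $K$, and does not
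increase the total variation error.
\end{remark}

\subsection{The constant $\pi$ is best possible}

The partial sums of (\ref{Fseries}) and (\ref{ratseries}), and the integrated partial sums of
the series for the density in \cite{PZ}, all have the form $\psi(G(y))$. Here $\psi$ lies in a
finite dimensional space chosen without reference to $G$. We show that no approximation of this
form improves the exponent of Theorem~\ref{th:main}, however its coefficients are computed. We
write $\widehat u(s)=\int_0^\infty e^{-sx}u(x)\,dx$.

\begin{lemma}\label{le:dual}
For every $n\ge2$ there are distinct points $s_1,\ldots,s_n\in(0,1]$ with the following
property. For each $\beta\in\bR^n$ with $\sum_i|\beta_i|=1$ there is a real function $u$ on
$(0,\infty)$ such that
\[
\int_0^\infty u(x)\,dx=0,\qquad\int_0^\infty(1+x)|u(x)|\,dx\le1,\qquad
\Big|\sum_{i=1}^n\beta_i\widehat u(s_i)\Big|\ge\frac{e^{-\pi\sqrt n}}{Cn^3}.
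\]
\end{lemma}

This is proved in Section~\ref{sec:dual}. In the next proof we prescribe the stationary law and
then solve for $G$. Huillet and Mart\'{\i}nez \cite{HM} use this device for maximal branching
processes.

\begin{theorem}\label{th:lower}
Let $\lambda,\rho_0>0$, and for each $N\ge1$ let $\mathcal V_N$ be a linear space of real
functions on $[0,1]$ of dimension at most $N$. There is an absolutely continuous $G$ with
$\lambda\bE\sigma\le\rho_0$ such that, in the gated $M/GI/\infty$ system,
\[
\inf_{\psi\in\mathcal V_N}\ \sup_{y\ge0}\big|F(y)-\psi(G(y))\big|\ge N^{-8}e^{-\pi\sqrt N}
\qquad\mbox{for all large }N.
\]
\end{theorem}

\begin{proof}
Choose the time unit so that $\lambda=1$. For each $N$ take the points of Lemma~\ref{le:dual}
with $n=N+2$. By counting dimensions, there is a functional
$\mathcal L_N\psi=\sum_i\beta_i\psi(1-s_i)$ with $\sum_i|\beta_i|=1$ that vanishes on
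$\mathcal V_N$ and on the function $1-z$. Let $u_N$ be the function given by the lemma and put
$\Delta_N:=\sum_i\beta_i\widehat u_N(s_i)$. Then $|\Delta_N|\ge C^{-1}N^{-3}e^{-\pi\sqrt N}$.

Let $U_1,U_2,\ldots$ be independent and uniform on $[-1,1]$. Let $f_0$ be the uniform density on
$[0,\rho_0]$, put $\gamma:=\min\{1,\rho_0\}/8$, and define
\[
f:=\gamma_0f_0+\gamma\sum_{N\ge1}N^{-2}\big(|u_N|+U_Nu_N\big),\qquad
\gamma_0:=1-\gamma\sum_{N\ge1}N^{-2}\int_0^\infty|u_N|\,dx>0 .
\]
This is a probability density with mean at most $\rho_0/2+\gamma\pi^2/3\le\rho_0$. Let $F$ be
its distribution function. The batch that follows a stage with law $F$ has generating function
\[
\varphi(z)=\widehat f(1-z)-(1-z)\widehat f(1).
\]
This is an increasing bijection of $[0,1]$ with $\varphi'\ge\widehat f(1)>0$ and
$\varphi(z)\le z$. Hence $G:=\varphi^{-1}\circ F$ is an absolutely continuous distribution
function with $G\ge F$, and its mean is at most $\rho_0$. Since $\varphi\circ G=F$, the function
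$F$ is the stationary stage length distribution for this $G$. As $G$ takes every value in
$[0,1)$, for every $\psi\in\mathcal V_N$ we have
\[
\sup_y|F(y)-\psi(G(y))|\ge|\mathcal L_N(\varphi-\psi)|=|\mathcal L_N\varphi| .
\]
Now $\mathcal L_N\varphi=\sum_i\beta_i\widehat f(s_i)$ is the sum of $\gamma N^{-2}\Delta_NU_N$
and a term independent of $U_N$. Therefore
$\bP\big(|\mathcal L_N\varphi|\le\gamma N^{-4}|\Delta_N|\big)\le N^{-2}$. By the Borel--Cantelli
lemma, almost surely $|\mathcal L_N\varphi|\ge\gamma C^{-1}N^{-7}e^{-\pi\sqrt N}$ for all large
$N$. Any such realization gives the required $G$.
\end{proof}

\section{The synchronized gated $GI/M/\infty$ system: convergence faster than geometric}
\label{sec:GM}

Let the service times of the synchronized system be exponential with rate $\mu$. In the notation
of \cite{PZ}, put
\[
b_k:=\bE e^{-k\mu S_1},\qquad r:=\frac{b_1}{1-b_1}.
\]
The $b_k$ lie in $(0,1)$ and decrease strictly to $0$. Under the light traffic condition
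$b_1<\frac12$, the law of $K$ is expanded in \cite{PZ} in geometric distributions with ratios
$b_1,b_2,\ldots$. The coefficients are the binomial moments of $K$, up to sign, and
\cite[Theorem 13]{PZ} computes them from $N$ equations with $\ell_1$ error $O(r^N)$.

Here $c_j=b_1^j$ and $\chi=r$, so Theorem~\ref{th:plain} already gives
$\|\tau-\tau^{[N]}\|_1\le\kappa^2r\,b_1^N$ for every $N$ and every load. We can do much better
with the nodes $a_n=b_n$. The space $V_N$ is then spanned by the geometric sequences with ratios
$b_1,\ldots,b_N$, as in \cite{PZ}. Writing $\tau^N_j=\sum_{k\le N}y_kb_k^{j-1}$, the section
(\ref{section}) becomes
\begin{equation}\label{GMsection}
\sum_{k=1}^Ny_k\Bigg(\frac1{1-b_mb_k}-\sum_{j\ge1}b_m^{j-1}\,
\bE\,\frac{\xi_j(1-\xi_j)}{1-b_k\xi_j}\Bigg)=\frac{b_1}{1-b_1b_m},\qquad m=1,\ldots,N,
\end{equation}
where $\xi_j=1-e^{-\mu S_j}$.

\begin{theorem}\label{th:GM}
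Let the interarrival times be positive, with no restriction on $b_1$. For every $N$ satisfying
(\ref{threshold}) and $b_{N+1}\le\frac12$, and so for all large $N$, the system
(\ref{GMsection}) has a unique solution, and
\begin{equation}\label{GMerror}
\|\tau-\tau^N\|_2\le3\kappa(1+r)(3r)^N\,b_1b_2\cdots b_{N+1}.
\end{equation}
For each $\theta\in[1,1/b_1)$ there is a constant $D$, depending on $\theta$ and $b_1$, such that
\begin{equation}\label{GMdisk}
\max_{|z|\le\theta}|\varphi_\tau(z)-\varphi_{\tau^N}(z)|=O\big(D^Nb_1b_2\cdots b_N\big),
\qquad N\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
Unique solvability follows from Theorem~\ref{th:rational}. We estimate $Q_N\tau$. Stationarity
gives $\tau_j=\bE\big[1-(1-e^{-\mu S_j})^K\big]$, with $K$ independent of $S_j$. Taylor's formula
for $(1-s)^K$ at $s=0$ yields
\[
\tau_j=\sum_{k=1}^N(-1)^{k-1}\,\bE\binom Kk\,b_k^j+u_j,\qquad
|u_j|\le\bE\binom K{N+1}\,b_{N+1}^j .
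\]
The finite sum defines an element of $V_N$, so $Q_N\tau=Q_Nu$. By (\ref{kappa}),
\[
\bE\binom K{N+1}=\sum_{j\ge N}\binom jN\tau_j\le\kappa\sum_{j\ge N}\binom jNb_1^j
=\kappa(1+r)r^N .
\]
Put $t:=2b_{N+1}\le1$. On the circle $|z|=t$, the $k$th factor of $B_N$ has modulus at most
$(t+b_k)/(1+tb_k)\le3b_k$. Let $B_N(z)=\sum_{l\ge0}q_lz^l$. The functions $z^iB_N$, $i\ge0$, form
an orthonormal basis of the range of $Q_N$, and therefore
\[
\|Q_Nz^{j-1}\|_2^2=\sum_{l<j}q_l^2\le t^{-2(j-1)}\sum_{l\ge0}q_l^2t^{2l}
\le t^{-2(j-1)}\big(3^Nb_1\cdots b_N\big)^2 .
\]
Since $\sum_{j\ge1}b_{N+1}^jt^{-(j-1)}=2b_{N+1}$, the triangle inequality gives
\begin{equation}\label{GMQ}
\|Q_N\tau\|_2\le2\kappa(1+r)(3r)^Nb_1\cdots b_{N+1}.
\end{equation}
Together with (\ref{quasi}) this proves (\ref{GMerror}).

By (\ref{kappa}), $\tau(z)$ is analytic for $|z|<1/b_1$. On $|z|\le\theta$ we have
$|e_n(z)|\le D_0^n$, where $D_0:=(1+\theta)/(1-b_1\theta)$. Also
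$|\langle\tau,e_n\rangle|\le\|Q_{n-1}\tau\|_2$. By (\ref{GMQ}) and $b_n\to0$, the expansion of
$\tau$ in the $e_n$ converges uniformly on this disk, and there
\[
|\tau(z)-\tau^N(z)|\le ND_0^N\|\tau-\tau^N\|_2+\sum_{n>N}D_0^n\|Q_{n-1}\tau\|_2 .
\]
Insert (\ref{GMerror}) and (\ref{GMQ}). In the resulting series the ratio of consecutive terms
tends to zero, and (\ref{GMdisk}) follows.
\end{proof}

\begin{remark}
Since $b_n\to0$, the bound (\ref{GMdisk}) is $o(q^N)$ for every $q>0$. Taking $\theta>1$ and
using Cauchy's estimates, we get this rate for the probabilities $\bP(K=k)$ in $\ell_1$. If
$b_1<\frac12$ we may take $\theta>2$ and use Cauchy's estimates on the circle
$|z-1|=\theta-1$. This gives the same rate for the binomial moments
$\varphi_\tau^{(m)}(1)/m!$ in $\ell_1$, which is the error measured in \cite[Theorem 13]{PZ}.
For Poisson arrivals $r=\rho=\lambda/\mu$ and $b_k\le\rho/k$, so (\ref{GMerror}) is
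$O\big((3\rho^2)^N/(N+1)!\big)$ for every $\rho>0$. The price is that the coefficients of
(\ref{GMsection}) are less elementary than those of \cite{PZ}.
\end{remark}

\section{Appendix}

The first two parts of the Appendix use the even function
\[
L(t):=-\log\tanh\frac{|t|}2=2\sum_{k\ \mathrm{odd}}\frac{e^{-k|t|}}k .
\]
The series shows that $L$ is positive and convex on $(0,\infty)$, and that
\begin{equation}\label{Lprops}
\int_{\bR}L(t)\,dt=\frac{\pi^2}2,\qquad L(t+x)\le e^{-x}L(t)\quad(t>0,\ x\ge0).
\end{equation}

\subsection{The estimate for the nodes}\label{sec:nodes}

\begin{proof}[Proof of Lemma~\ref{le:nodes}]
We first show that for every $b>0$ and every $t\notin b\bZ$,
\begin{equation}\label{lattice}
\sum_{l\in\bZ}L(t-lb)\ge\frac{\pi^2}{2b}-\log2 .
\end{equation}
The sum is $b$-periodic in $t$. On $(0,b)$ it is convex and symmetric about $b/2$, so its
minimum $\Sigma$ is attained at $b/2$. Put $q=e^{-b/2}$ and $\tilde q=e^{-2\pi^2/b}$. Jacobi's
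triple product identity and the Poisson summation formula give
\[
e^{-\Sigma}=\prod_{l\ge0}\Big(\frac{1-q^{2l+1}}{1+q^{2l+1}}\Big)^2
=\frac{\sum_{n\in\bZ}(-1)^nq^{n^2}}{\sum_{n\in\bZ}q^{n^2}}
=\frac{\sum_{n\in\bZ}\tilde q^{(n+1/2)^2}}{\sum_{n\in\bZ}\tilde q^{n^2}}\le2\tilde q^{1/4}.
\]
The last step holds because the numerator equals $2\tilde q^{1/4}\sum_{n\ge0}\tilde q^{n(n+1)}$.
This proves (\ref{lattice}).

Let $M=\lfloor\sqrt N\rfloor$ and $z=\tanh(t/2)$. By continuity we may assume that $t>0$ and
that $t/\pi$ is irrational. We have
\[
1-z\le2e^{-t},\qquad -\log|B_N(z)|=\sum_{n\le N}L(t-t_n).
\]
Call the points $t_n$ with $m^2<n\le(m+1)^2$ the $m$th layer. The first $N$ points include the
layers $0,\ldots,M-1$. Put $m_0:=\lceil t/\pi\rceil+1$, so that $t+\pi\le\pi m_0\le t+2\pi$. If
$m_0\ge M$, then $1-z\le2e^{2\pi-\pi M}$, which suffices. Assume therefore that $m_0<M$.

For $m_0\le m<M$, compare the $m$th layer with the lattice of points
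$\frac\pi2(l+\omega_m)$, $l\in\bZ$. The layer consists of the lattice points with
$0\le l\le2m-2$ and of two points at $0$. By (\ref{Lprops}), the lattice points with $l<0$
contribute at most $L(t)/(1-e^{-\pi/2})\le2L(t)$ to the lattice sum of $L(t-\cdot)$. The two
points at $0$ make up for them. The lattice points with $l\ge2m-1$ lie at least
$\pi(m-m_0)+\pi/2$ to the right of $t$. Over all $m\ge m_0$ they contribute at most
\[
\frac{L(\pi/2)}{(1-e^{-\pi/2})(1-e^{-\pi})}<1 .
\]
Consequently
\[
-\log|B_N(z)|\ge\sum_{m=m_0}^{M-1}\ \sum_{l\in\bZ}L\Big(t-\frac\pi2(l+\omega_m)\Big)-1 .
\]

Split the integers of $[m_0,M)$ into maximal dyadic blocks $[k2^p,(k+1)2^p)$. There are at most
two blocks of each length, hence at most $2+2\log_2M$ in all. As $m$ runs through a block of
length $2^p$, its last $p$ binary digits take all values and the others stay fixed. The
corresponding lattices therefore combine into one translated lattice of spacing $2^{-p}\pi/2$.
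By (\ref{lattice}) the block contributes at least $\pi2^p-\log2$. Thus
\[
-\log|B_N(z)|\ge\pi(M-m_0)-\log(4M^2)-1 ,
\]
and
\[
(1-z)|B_N(z)|\le8e^{1+2\pi}M^2e^{-\pi M}\le8e^{1+3\pi}Ne^{-\pi\sqrt N}. \qedhere
\]
\end{proof}

\subsection{Test functions for the lower bound}\label{sec:dual}

We use Hardy's inequality for the half-plane \cite[Chapter 11]{Duren}: if the Laplace transform
$\widehat v$ of an integrable function $v$ belongs to $H^1$ of the right half-plane, then
\begin{equation}\label{Hardy}
\int_0^\infty\frac{|v(x)|}x\,dx\le C\int_{\bR}|\widehat v(\mathrm iy)|\,dy .
\end{equation}
The averaging step below is in the spirit of Newman \cite{Newman}. For the use of Blaschke
products in lower bounds for widths, see \cite{FM}.

\begin{proof}[Proof of Lemma~\ref{le:dual}]
Let $(s_1,\ldots,s_n)$ maximize
\[
\prod_is_i\prod_{i<k}\frac{|s_i-s_k|}{s_i+s_k}
\]
over $(0,1]^n$. The maximum exists because the product is at most $\min_is_i$, and the maximizing
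points are distinct. Given $\beta$, fix $i$ with $|\beta_i|\ge1/n$, and put
$H(s):=\prod_{k\ne i}(s-s_k)/(s+s_k)$. Then $s_i$ maximizes $s|H(s)|$ on $(0,1]$. For $s=e^{-t}$,
\[
-\log\big(s|H(s)|\big)=t+\sum_{k\ne i}L(t+\log s_k).
\]
By (\ref{Lprops}), the average of the right side over $0\le t\le\pi\sqrt n$ is at most
$\pi\sqrt n$. Hence $s_i|H(s_i)|\ge e^{-\pi\sqrt n}$.

Let $p(s):=s/(1+s)^2$ and $h:=pH$. The rational function $h$ vanishes at infinity and has only
negative poles. So it is the Laplace transform of a real, exponentially decaying function $u_0$.
It vanishes at $0$ and at $s_k$ for $k\ne i$. Thus $\int u_0=0$ and
\[
\Big|\sum_k\beta_kh(s_k)\Big|\ge\frac{e^{-\pi\sqrt n}}{4n}.
\]
It suffices to show that $\int(1+x)|u_0(x)|\,dx\le Cn^2$, since we can then normalize $u_0$.

The functions $h'$ and $h''$ are the transforms of $-xu_0$ and $x^2u_0$. They are $O(|s|^{-2})$
at infinity and so belong to $H^1$. By (\ref{Hardy}) we need only bound their integrals along
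the imaginary axis. Let $\Psi:=H'/H=\sum_{k\ne i}2s_k/(s^2-s_k^2)$. For $s=\mathrm iy$ we have
$|H|=1$ and $|\Psi|=\sum_{k\ne i}2s_k/(y^2+s_k^2)$, whence
\[
\int_{\bR}|\Psi|\,dy\le2\pi n,\qquad|s\Psi|\le n,\qquad|s\Psi'|\le2|\Psi| .
\]
On this axis $|p|\le\min\{1,|s|\}$ and $|p'|\le1$, and both $p'$ and $p''$ are integrable. Since
$H''=(\Psi^2+\Psi')H$, we get
\[
|h'|\le|p'|+|\Psi|,\qquad|h''|\le|p''|+(n+4)|\Psi| .
\]
Both integrals are therefore at most $Cn^2$.
\end{proof}

\subsection{The infinite system for the moments}\label{sec:moments}

Consider Poisson input. Let $G_j$ be the law of the minimum of $j$ service times and put, for
$i,j\ge2$,
\[
\nu_i:=\int\frac{(\lambda y)^i}{i!}\,dF(y),\qquad c_i^*:=\int\frac{(\lambda y)^i}{i!}\,dG(y),\qquad
\Gamma_{ij}:=\int\frac{(\lambda y)^i}{i!}\,d(G-G_j)(y).
\]
The moment equations (11) of \cite{PZ} say that $\nu$ solves
\begin{equation}\label{momsys}
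x_i=c_i^*+\sum_{j\ge2}(-1)^j\Gamma_{ij}x_j,\qquad i=2,3,\ldots .
\end{equation}
The factor $(-1)^j$ is absent from equations (17) and (18) of \cite{PZ}, and the proofs of
Theorems 5 and 6 there rely on the resulting positivity. With or without the signs, a finite
section may be singular. For service times uniform on $[0,1]$ we have $c_2^*=\lambda^2/6$ and
$\Gamma_{22}=\lambda^2/12$, so at $\lambda^2=12$ the first section reads $x_2=2+x_2$. Uniqueness
and convergence do hold in the following form.

\begin{proposition}
For the gated $M/GI/\infty$ system under Assumption~\ref{ass}, $\nu\in\ell_1$ if and only if
$\bE e^{\lambda\sigma}<\infty$. In that case $\nu$ is the unique solution of (\ref{momsys}) in
$\ell_1$. All sufficiently large sections of (\ref{momsys}) are then nonsingular, and their
solutions converge to $\nu$ in $\ell_1$.
\end{proposition}

\begin{proof}
By (\ref{Fseries}), $\oG\le1-F\le\kappa\oG$, which proves the first statement. Suppose that
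$\bE e^{\lambda\sigma}<\infty$. The transition kernel $T$ of $\{Y_n\}$ is given by
\[
T\big(t,(y,\infty)\big)=1-e^{-\lambda t\oG(y)}+\oG(y)e^{-\lambda t}.
\]
Let $m$ be a signed measure on $[0,\infty)$ with $\int e^{\lambda t}\,d|m|<\infty$, and let
$x_j=\int(\lambda t)^j\,dm/j!$ be its scaled moments. Expanding the exponentials gives
\begin{equation}\label{mT}
mT=m\big([0,\infty)\big)\,G+\sum_{j\ge2}(-1)^jx_j(G-G_j).
\end{equation}
Taking $m=F$ shows that $\nu$ solves (\ref{momsys}).

Let $\widetilde\Gamma_{ij}:=(-1)^j\Gamma_{ij}$, and suppose that $x\in\ell_1$ and
$x=\widetilde\Gamma x$. The measure $m:=\sum_j(-1)^jx_j(G-G_j)$ has total mass zero and
satisfies $\int e^{\lambda t}\,d|m|<\infty$. Its scaled moments are $\widetilde\Gamma x=x$, so
$mT=m$ by (\ref{mT}). Then $|m|T\ge|m|$, and equality holds because both sides have the same
mass. Thus $m^+$ and $m^-$ are invariant and have equal mass. A stationary law for $\{Y_n\}$
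determines, and is determined by, one for $\{K_n\}$, so it is unique by
Theorem~\ref{th:system}. Hence $m=0$ and $x=0$.

Finally, $|\widetilde\Gamma_{ij}|\le c_i^*$ gives
$\|\widetilde\Gamma-\Pi_N\widetilde\Gamma\|_1\le\sum_{i>N}c_i^*\to0$, where $\Pi_N$ now keeps
the coordinates $2,\ldots,N$. So $\widetilde\Gamma$ is compact, and $I-\widetilde\Gamma$ is
invertible by the Fredholm alternative. For large $N$ the operators $I-\Pi_N\widetilde\Gamma$
are then invertible, and their inverses converge in norm to $(I-\widetilde\Gamma)^{-1}$. The
solutions $(I-\Pi_N\widetilde\Gamma)^{-1}\Pi_Nc^*$ of the sections therefore converge to $\nu$.
\end{proof}

\end{document}
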